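\documentclass[11pt,a4paper]{article}
\usepackage[margin=90pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\cA}{\mathcal A}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\sD}{\mathsf D}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\artanh}{\operatorname{artanh}}

\begin{document}

\title{Bounded variation of the impedance characterizes\\
Lipschitz sidewise profile control of 1-$d$ waves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to prescribe the motion of the free end of a string by a force
acting on the other end. When the density $\rho$ and the stiffness $a$ have
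bounded variation, it is known that $H^1$ profiles can be tracked, after a
waiting time, by $L^2$ controls.

We assume only that $\rho$ and $a$ are measurable and lie between positive
constants. We prove that every compatible Lipschitz profile can be tracked after
the travel time, from all Lipschitz initial displacements and bounded initial
velocities, by a Lipschitz solution, \emph{if and only if} the impedance
$\sqrt{\rho a}$ has bounded variation. The same equivalence holds in the $L^1$
setting. Under this condition, tracking holds in every $L^r$ setting,
$1\le r\le\infty$, with an explicit control.

If only the control is required to be bounded, for all time horizons, we show
that the impedance must still be locally of bounded variation on an open set of
full measure.
\end{abstract}

\section{Introduction and problem formulation}

In many applications of wave control, the quantity to be regulated is the signal
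delivered at one place during a period of time. This is the sidewise, or nodal
profile, control problem. It was introduced for gas networks by Gugat, Herty and
Schleper \cite{GHS}, and was developed by Li \cite{Li} for classical solutions of
quasilinear systems. That theory works with uniform norms, which are the relevant
ones when forces, velocities and stresses must stay bounded. It requires smooth
coefficients.

Heterogeneous strings were considered by Sara\c{c} and Zuazua \cite{SZ} with
Dirichlet conditions, and by Zuazua \cite{Z} with Neumann conditions. The main
theorem of \cite{Z} (Theorem 2.1 there) concerns a string of length $L$ whose
density $\rho$ and stiffness $a$ belong to $BV$. It states that $H^1$ profiles can
be tracked by $L^2$ controls after the time $L\beta$, where
$\beta=\operatorname{ess\,sup}\sqrt{\rho/a}$.

The $BV$ assumption is the standard one for sidewise energy estimates \cite{FCZ}.
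Ervedoza, Imba, Mercado and Osses \cite{EIMO} have recently used such estimates,
in the exact characteristic cone, to obtain Carleman inequalities for $BV$ speeds
that are $W^{1,1}$ near the observed end. The assumption is often called minimal,
because observability fails for \emph{some} H\"older continuous coefficients
\cite{CZ}. But such examples say nothing about a \emph{given} string. In fact,
observability in the energy space survives for Zygmund coefficients, whose
variation can be infinite \cite{FZ}.

In this article we extend the theorem of \cite{Z} to all $L^r$ norms and to the
optimal waiting time, under the sole condition that the impedance $\sqrt{\rho a}$
is in $BV$. Our main contribution is the converse. For $r=\infty$ and for $r=1$,
\emph{every} string that is sidewise controllable, within the corresponding class
of solutions, has an impedance of bounded variation. To our knowledge, no such
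characterization was available.

The direct part is close to known estimates. Bounds of $L^1$ and $L^r$ type for
waves with $BV$ coefficients were obtained by Demanet and Peyr\'e \cite{DP} and by
Beli, Ignat and Zuazua \cite{BIZ} under restrictions on the size of the variation.
Lee and Rose \cite{LR} treat arbitrary variation on bounded time intervals.

The converse is related to Baxter's theorem on orthogonal polynomials \cite{Ba}
and to its analogue for Krein systems \cite[Section 12]{De}. These results link
the summability of the reflection coefficients of a medium to the summability of
its response. The difficulty here is that controllability gives no direct access
to the response of the part of the string lying between a given point and the
actuator. At interior points we recover this response by a parity argument,
reminiscent of half-inverse problems \cite{HL}. At the free end we use an
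approximate B\'ezout identity. We then return to the coefficient through the Schur
algorithm for layered media (see \cite{YL}) and the following uniqueness theorem.

\begin{theorem}[Langer and Woracek \cite{LW}]\label{thLW}
Let $z$ be measurable on $(0,\infty)$ and lie between positive constants. For
$s>0$, let $(v_1,f_1)$ and $(v_2,f_2)$ solve $v'=sf/z$, $f'=szv$ with initial
values $(1,0)$ and $(0,1)$. The Weyl function of $z$ is
$w(s)=\lim_{\xi\to\infty}v_2(\xi)/v_1(\xi)$.

If the Weyl functions of two such coefficients $z,\tilde z$ satisfy
$w(s)-\tilde w(s)=O(e^{-2\varepsilon s})$ as $s\to+\infty$, then $z=\tilde z$
a.e.\ in $(0,\varepsilon)$.
\end{theorem}

This is the local uniqueness theorem of \cite{LW} for the diagonal Hamiltonian
with entries $z$ and $1/z$, and spectral parameter $is$. The determinant equals
one, so no reparametrization occurs.

Section \ref{s2} contains the results and Section \ref{s3} the notation. The
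control is built in Section \ref{s4}. The converse statements are proved in
Sections \ref{s5}--\ref{s7}.

\section{The sidewise control problem in $L^r$}\label{s2}

We consider the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\rho(x)y_{tt}-(a(x)y_x)_x=0, && 0<x<L,\ 0<t<T,\\
&y(x,0)=y_0(x),\quad y_t(x,0)=y_1(x), && 0<x<L,\\
&(ay_x)(0,t)=u(t),\quad (ay_x)(L,t)=0, && 0<t<T.
\end{aligned}
\right.
\end{equation}
Throughout the paper, the coefficients are measurable and satisfy
\begin{equation}\label{bounds}
0<\rho_0\le\rho\le\rho_1,\qquad 0<a_0\le a\le a_1\qquad\text{a.e. in }(0,L).
\end{equation}
The impedance and the travel times are
\[
Z=\sqrt{\rho a},\qquad \ell(x)=\int_0^x\sqrt{\rho/a},\qquad \ell=\ell(L).
\]
We write $Z\in BV$ when $Z$ agrees a.e.\ with a function of bounded variation.

Let $1\le r\le\infty$. A solution is \emph{of class $X_r$} if $y_t$ and $ay_x$
belong to $L^\infty(0,T;L^r(0,L))$ and their traces at the points $x\in[0,L]$ form
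a bounded family in $L^r(0,T)$. Weak solutions and their traces are defined in
Section \ref{s3}. For a solution of class $X_r$ we have $u\in L^r(0,T)$ and
$y(L,\cdot)\in W^{1,r}(0,T)$. The solutions of class $X_\infty$ are exactly the
Lipschitz ones.

We say that \emph{property $(S_r)$} holds in time $T>\ell$ if, for all
$y_0\in W^{1,r}(0,L)$, $y_1\in L^r(0,L)$ and $p\in W^{1,r}(\ell,T)$ with
$p(\ell)=0$, there is a control $u\in L^r(0,T)$ for which \eqref{sys} has a
solution of class $X_r$ satisfying
\begin{equation}\label{track}
y(L,t)=y(L,\ell)+p(t),\qquad \ell\le t\le T.
\end{equation}
The value $y(L,\ell)$ does not depend on the control. It vanishes when the string
starts from rest, that is, when $y_0=y_1=0$.

\begin{theorem}\label{main}
Assume \eqref{bounds} and fix $T>\ell$. The following are equivalent:
\begin{itemize}
\item[(i)] $Z\in BV(0,L)$;
\item[(ii)] $(S_r)$ holds for every $r\in[1,\infty]$;
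\item[(iii)] $(S_\infty)$ holds;
\item[(iv)] $(S_1)$ holds.
\end{itemize}
Suppose that these conditions hold, and let $V$ be the total variation of $\log Z$.
If the string starts from rest, the control can be chosen so that
\begin{equation}\label{cost}
\|u\|_{L^r(0,T)}\le\sqrt{Z(0^+)Z(L^-)}\;e^{V/2}\,\|p'\|_{L^r(\ell,T)}.
\end{equation}
Moreover, {\rm(ii)} remains true if the profile is prescribed at any point
$x_0\in(0,L)$ instead of $L$, with $\ell(x_0)$ in place of $\ell$.
\end{theorem}

\begin{remark}
We comment on the scope of this result.
\begin{itemize}
\item Theorem 2.1 of \cite{Z}, reduced as in that paper to zero initial data,
follows from the case $r=2$. Indeed, $\rho,a\in BV$ implies (i), we have
$\ell\le L\beta$, and a profile can be extended by zero to $(\ell,L\beta)$. The two
controls differ by the factor $a(0^+)$.
\item The waiting time $\ell$ is optimal, since the control has no earlier effect
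at $x=L$. It is smaller than $L\beta$ unless the speed $\sqrt{a/\rho}$ is constant.
No regularity of the speed is needed.
\item The converse uses a single horizon $T$, which may be arbitrarily close to
$\ell$. We claim no converse for $1<r<\infty$.
\item The constant in \eqref{cost} is independent of $T$ and $r$. It cannot be
lowered in general (Remark \ref{sharp}).
\item The last assertion concerns interior tracking without a final condition, a
problem formulated in \cite[Section 7]{Z}.
\end{itemize}
\end{remark}

Much of the converse persists under weaker control properties.

\begin{theorem}\label{second}
Assume \eqref{bounds}.
\begin{itemize}
\item[(a)] Suppose that, for some $T>\ell$, the property $(S_1)$ or $(S_\infty)$
holds for $y_0=y_1=0$. Then $Z\in BV(0,L')$ for every $L'<L$.
\item[(b)] Suppose that, for all $T>\ell$, $y_0\in W^{1,\infty}(0,L)$,
$y_1\in L^\infty(0,L)$ and $p\in W^{1,\infty}(\ell,T)$ with $p(\ell)=0$, there is
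$u\in L^\infty(0,T)$ such that $y(L,\cdot)$ is continuous and satisfies
\eqref{track}. Then $Z$ is locally of bounded variation on an open subset of
$(0,L)$ of full measure.
\end{itemize}
\end{theorem}

\begin{remark}
In (b) nothing is required of the solution inside the string. As an example, take
$a=1$ and $\rho=Z^2$, with $Z(x)=2+\sum_{n\ge1}2^{-n}\cos(2^nx)$. This coefficient
is in the Zygmund class treated in \cite{FZ}. It is nowhere differentiable, so the
tracking property by bounded controls in (b) fails.
\end{remark}

\section{Travel time and transfer matrices}\label{s3}

\paragraph{The first order system.}
We use the bi-Lipschitz variable $\xi=\ell-\ell(x)$. The free end is then $\xi=0$
and the control acts at $\xi=\ell$. Set
\[
z(\xi)=Z(x),\quad U=(v,f)=(y_t,-ay_x),\quad U_0=(v_0,f_0)=(y_1,-ay_0'),\quad h=-u,
\]
and fix $K\ge1$ such that $K^{-1}\le z\le K$. A solution is an integrable function
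$U$ whose extension by zero to $t<0$ satisfies, in the sense of distributions for
$t<T$,
\begin{equation}\label{first}
\partial_\xi U=H(\xi)\big(\partial_tU-U_0(\xi)\delta_0(t)\big),\qquad
H=\begin{pmatrix}0&1/z\\ z&0\end{pmatrix},
\end{equation}
together with $f(0,\cdot)=0$ and $f(\ell,\cdot)=h$. By \eqref{first}, the map
$\xi\mapsto U(\xi,\cdot)$ is continuous from $[0,\ell]$ to
$\mathcal D'(-\infty,T)$. Its values are the traces used above. Condition
\eqref{track} reads $v(0,\cdot)=p'$ on $(\ell,T)$.

After mollification in time, and away from the source in \eqref{first},
\begin{equation}\label{energy}
\partial_t\tfrac12(zv^2+f^2/z)=\partial_\xi(vf),\qquad
|vf|\le\tfrac12(zv^2+f^2/z).
\end{equation}
Hence solutions are unique and propagate with speed at most one. For $h=0$ the
system generates an energy preserving group on $L^2\times L^2$, whose generator has
domain $H^1\times H^1_0$.

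\paragraph{Laplace transforms.}
We write $\hat\mu(s)=\int e^{-st}d\mu(t)$, and use the same notation for
distributions. The total variation norm of a measure is $\|\mu\|$. Measures are
real, and $O(\cdot)$ refers to real $s\to+\infty$. We need two standard facts.
\begin{itemize}
\item[(F1)] Let $\Theta$ be a distribution with support bounded below, such that
$e^{-s_0t}\Theta$ is tempered for some $s_0$. Then $\Theta$ is supported in
$[\gamma,\infty)$ if and only if $\hat\Theta=O(e^{-\gamma's})$ for all
$\gamma'<\gamma$.
\item[(F2)] A compactly supported measure with an atom at the left end $\gamma$ of
its support has a convolution inverse supported in $[-\gamma,\infty)$. This inverse
is a locally finite measure of at most exponential growth. It is given by a Neumann
series, which converges with the weight $e^{-s_0t}$ for large $s_0$.
\end{itemize}
For $\delta>0$, let $\cA_\delta$ be the algebra of functions of the form
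$\hat\mu(s)+O(e^{-\delta s})$, where $\mu$ is a measure with compact support in
$[0,\infty)$. Put $\cA=\bigcup_{\delta>0}\cA_\delta$. Such a function tends to
$\mu(\{0\})$ as $s\to+\infty$. If this limit is nonzero, its reciprocal belongs to
$\cA_\delta$, by (F2).

\paragraph{Transfer matrices.}
For $\xi\le\eta$ and $s\in\mathbb C$, define
\[
M_{\xi\eta}(s)=\begin{pmatrix}A_{\xi\eta}&B_{\xi\eta}\\
C_{\xi\eta}&D_{\xi\eta}\end{pmatrix},\qquad
\partial_\eta M_{\xi\eta}=sH(\eta)M_{\xi\eta},\qquad M_{\xi\xi}=I.
\]
We omit the first index when it is $0$. The determinant is one. The entries are
entire, real on the real axis, and bounded by $e^{K(\eta-\xi)|s|}$. The functions
$A,D$ are even and $B,C$ are odd. Reversing the string $(\xi,\eta)$ exchanges $A$
and $D$ and preserves $B$ and $C$. For a general $z$ we do not assume that the
entries are Laplace transforms of distributions. When they are, we denote these
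distributions by $\sA,\sB,\sC,\sD$.

For $s>0$ and $l=\eta-\xi>0$ the entries are positive, and
\begin{equation}\label{lower}
\frac{\tanh(sl)}K\le\frac CA\le K;\qquad
AC\ge\frac{e^{2sl-2}}K\quad\text{and}\quad A\ge\frac{e^{sl-1}}K
\quad\text{if } sl\ge1.
\end{equation}
The first bounds follow by comparison in the equation
$(C/A)'=s(z-(C/A)^2/z)$. For the second, note that $A\ge1$ and $C\ge1/K$ at
$l=1/s$, and that $(AC)'=s(zA^2+C^2/z)\ge2sAC$. The third follows from the other
two.

Extend $z$ by $1$ to a half-line. As $l$ grows, $B_l/A_l$ increases and $D_l/C_l$
decreases, their derivatives being $s/(zA_l^2)$ and $-sz/C_l^2$. Thus the Weyl
function satisfies, for $sl\ge1$,
\begin{equation}\label{nest}
\frac{B_l}{A_l}\le w\le\frac{D_l}{C_l},\qquad
\frac{D_l}{C_l}-\frac{B_l}{A_l}=\frac1{A_lC_l}\le Ke^{2-2sl}.
\end{equation}
Applying \eqref{lower} to the reversed string gives $K^{-1}\le w\le K$.

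\paragraph{Response kernels.}
Let $U_0=0$ and $h\in C_c^\infty(0,\infty)$. Lifting the boundary datum and using
the group, one bounds $U(\cdot,t)$ in $H^1$, uniformly in $t$, by the $L^1$ norms
of finitely many derivatives of $h$. Translation invariance and the Laplace
transform then give
\begin{equation}\label{Gamma}
U(\xi,\cdot)=\Gamma_\xi*h,\qquad \hat\Gamma_\xi=(A_\xi,C_\xi)/C_\ell.
\end{equation}
Here $\Gamma_\xi$ is a tempered distribution that depends continuously on $\xi$ and
is supported in $[\ell-\xi,\infty)$. By mollification, \eqref{Gamma} holds for
every solution starting from rest. In Theorem \ref{second}(b), where the solution
need not be integrable, \eqref{Gamma} defines the contribution of the control.

For $h=0$ and $U_0\in L^2$, we transform \eqref{first} and apply variation of
constants. This gives
\begin{equation}\label{free}
v(0,\cdot)=\int_0^\ell\big(zv_0\,\Lambda^1_\xi+z^{-1}f_0\,\Lambda^2_\xi\big)\,d\xi,
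\qquad \hat\Lambda_\xi=(D_{\xi\ell},C_{\xi\ell})/C_\ell.
\end{equation}
Here $\Lambda_\xi=(\Lambda^1_\xi,\Lambda^2_\xi)$ is the kernel $\Gamma_{\ell-\xi}$
of the reversed string. It is supported in $[\xi,\infty)$.

\section{Sidewise $L^r$ estimates and construction of the control}\label{s4}

The following estimate takes the place of the sidewise energy inequality.

\begin{prop}\label{side}
Let $z\in BV(0,\ell)$ and $1\le r\le\infty$. Let $U_0\in L^r(0,\ell)^2$, and let
$G\in L^r(\mathbb R)^2$ have compact support. Then \eqref{first} has a unique
solution on $(0,\ell)\times\mathbb R$ that is compactly supported in time and
satisfies $U(0,\cdot)=G$. We have
\begin{equation}\label{sideest}
\sup_\xi\|U(\xi,\cdot)\|_{r}+\operatorname*{ess\,sup}_t\|U(\cdot,t)\|_{r}
\le N(K,V)\big(\|G\|_r+\|U_0\|_r\big).
\end{equation}
If $G=0$, the solution is supported in $\{|t|\le\xi\}$.

The entries of $M_{\xi\eta}$ are Laplace transforms of measures supported in
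$\{|t|\le\eta-\xi\}$. Their norms are bounded uniformly in $\xi$ and $\eta$, and
\begin{equation}\label{massC}
\|\sC_\ell\|\le\sqrt{z(0^+)z(\ell^-)}\,e^{V/2}.
\end{equation}
\end{prop}

\begin{proof}
Uniqueness follows by taking Laplace transforms. For existence, suppose first that
$z$ is smooth. Set $q=z'/(2z)$ and $R^\pm=\frac12(z^{1/2}v\pm z^{-1/2}f)$. Define
$R_0^\pm$ from $U_0$ in the same way, and extend it by zero. The system becomes
\[
(\partial_\xi\mp\partial_t)R^\pm=qR^\mp\mp R_0^\pm(\xi)\delta_0(t),
\]
and is solved by iteration along the characteristics. The maximal functions
$m_\xi^\pm(t)=\sup_{0\le\eta\le\xi}|R^\pm(\eta,t\mp\eta)|$ satisfy
\[
m^\pm_\xi(t)\le|R^\pm(0,t)|+|R_0^\pm(\pm t)|
+\int_0^\xi|q(\eta)|\,m^\mp_\eta(t\mp2\eta)\,d\eta.
\]
Since $\int|q|=V/2$, the inequalities of Minkowski and Gronwall give
\begin{equation}\label{gron}
\|m_\ell^+\|_r+\|m_\ell^-\|_r\le
e^{V/2}\sum_\pm\big(\|R^\pm(0,\cdot)\|_r+\|R_0^\pm\|_r\big).
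\end{equation}
As $|R^\pm(\xi,t)|\le m_\ell^\pm(t\pm\xi)$, this bounds both terms in
\eqref{sideest}. The iteration also shows that supports spread with speed at most
one.

For $z\in BV$, extend $\log z$ by its one-sided limits and mollify. The variation
does not increase, the values at $0$ and $\ell$ tend to the one-sided limits, and
the coefficients converge boundedly a.e. For $r>1$, a subsequence of the solutions
converges weakly-$*$ to a solution of \eqref{first}. By the equation, all traces
converge as distributions. The supports and the bounds are preserved in the limit.
For $r=1$ we argue in this way with bounded data and conclude by density.

Finally, if $U_0=0$ then $\hat U(\xi)=M_\xi\hat G$. Take $r=1$ and let $G$ tend to
$(\delta_0,0)$ or $(0,\delta_0)$. This gives the assertion on $M_\xi$, and the same
argument applies on any subinterval. Bound \eqref{massC} follows from \eqref{gron},
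because $f=z^{1/2}(R^+-R^-)$.
\end{proof}

\begin{proof}[Proof of the direct part of Theorem \ref{main}]
Assume (i). By \eqref{lower}, $\sA_\xi$ has an atom at $-\xi$ and $\sC_\ell$ has an
atom at $-\ell$. By (F2), they have inverses supported in $[\xi,\infty)$ and
$[\ell,\infty)$.

We first solve the forward problem with given $U_0$ and $h$ in $L^r$. Let $k$ be
the trace $f(\ell,\cdot)$ of the solution in Proposition \ref{side} with $G=0$. It
is supported in $[-\ell,\ell]$. Hence $\sC_\ell^{-1}*(h-k)$ is locally in $L^r$ and
is supported in $[0,\infty)$. Let $g$ be its restriction to $(0,T+\ell)$, and let
$U$ be the solution in Proposition \ref{side} with $G=(g,0)$. Then
\[
f(\ell,\cdot)=k+\sC_\ell*g=h\qquad\text{on }(-\infty,T).
\]
Both boundary forces vanish for $t<0$, and $U=0$ for $t<-\ell$. By \eqref{energy},
$U=0$ for $t<0$. So $U$ solves the forward problem, and it is of class $X_r$.

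Let $v^0$ be the velocity corresponding to $h=0$. By \eqref{Gamma},
\[
v(\xi,\cdot)=v^0(\xi,\cdot)+\sA_\xi*\sC_\ell^{-1}*h\qquad\text{on }(0,T).
\]
Therefore the control
\begin{equation}\label{control}
h=\sC_\ell*\sA_\xi^{-1}*\big[(p'-v^0(\xi,\cdot))\mathbf 1_{(\ell-\xi,T)}\big]
\end{equation}
gives $v(\xi,\cdot)=p'$ on $(\ell-\xi,T)$. It vanishes for $t<0$ and belongs to
$L^r(0,T)$. The case $\xi=0$, where $\sA_0=\delta_0$, is (ii). The case $\xi>0$ is
the interior statement. From rest and for $\xi=0$ we have $h=\sC_\ell*p'$, so
\eqref{cost} follows from \eqref{massC}.
\end{proof}

\begin{remark}\label{sharp}
The construction has two further consequences.
\begin{itemize}
\item Let $z$ be a step function whose layers have rationally independent widths
$l_j$. At an interface where $\log z$ jumps by $2\theta$, the function $R^\pm$ is
replaced by $R^\pm\cosh\theta+R^\mp\sinh\theta$. The atoms of $\sC_\ell$ lie at the
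distinct points $\sum\pm l_j$, so there is no cancellation and \eqref{massC} is an
equality. The profile determines the control uniquely on $(0,T-\ell)$. Hence, for
these strings, the constant in \eqref{cost} is optimal when $r=\infty$ and
$T>3\ell$.
\item Let $(\lambda_k,e_k)$ be the normalized Neumann eigenpairs of the string. For
$t>0$ the kernel $\sC_\ell^{-1}$ is the series
$\sum_ke_k(0)e_k(L)\cos(\sqrt{\lambda_k}\,t)$, the derivative of the one in
\cite[Section 5]{Z}. Thus this non-harmonic series is inverted by a compactly
supported measure.
\end{itemize}
\end{remark}

\section{Two lemmas on Laplace transforms of measures}\label{s5}

From now on $z$ is merely measurable, with $K^{-1}\le z\le K$. The first lemma is a
local statement of Baxter type. We prove it by the classical Schur algorithm.

\begin{lemma}\label{schur}
Let $z$ be given on $(0,l)$. If $B_l/A_l$ or $D_l/C_l$ belongs to $\cA$, then
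$z\in BV(0,\varepsilon)$ for some $\varepsilon>0$.
\end{lemma}

\begin{proof}
Extend $z$ by $1$. By \eqref{nest}, its Weyl function $w$ belongs to $\cA$. Let
$c=w(+\infty)>0$. The function $(w-c)/(w+c)$ belongs to $\cA$ and tends to zero, so
its measure has no atom at $0$. Restricting this measure to a short interval, we
find $\varepsilon\in(0,l)$ and a measure $\nu$ on $(0,2\varepsilon)$ such that
\begin{equation}\label{wnu}
w=c\,\frac{1+\hat\nu}{1-\hat\nu}+O(e^{-2\varepsilon s}),\qquad\|\nu\|\le\tfrac12.
\end{equation}

For $d>0$, let $\phi_0(\zeta)=\sum_{k\ge0}\nu([2kd,2(k+1)d))\,\zeta^k$. Define
power series $\phi_k$ recursively by
\[
\gamma_k=\phi_k(0),\qquad
\zeta\phi_{k+1}=\frac{\phi_k-\gamma_k}{1-\gamma_k\phi_k}.
\]
Let $x_k$ be the $\ell^1$ norm of the coefficients of $\phi_k$, so that
$x_0\le\frac12$. The denominator equals
$1-\gamma_k^2-\gamma_k(\phi_k-\gamma_k)$. If $x_k<1$, a geometric series gives
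\[
x_{k+1}\le\frac{x_k-|\gamma_k|}{1-|\gamma_k|x_k},\qquad\text{that is,}\qquad
\artanh x_{k+1}\le\artanh x_k-\artanh|\gamma_k|.
\]
Consequently $x_k\le\frac12$ for all $k$, and
$2\sum_k\artanh|\gamma_k|\le\log3$. Set
\[
c_{-1}=c,\qquad c_k=c_{k-1}\frac{1+\gamma_k}{1-\gamma_k},\qquad
z_d=\frac1{c_k}\ \text{ on }(kd,(k+1)d).
\]
Then $1/(3c)\le z_d\le3/c$, and the variation of $\log z_d$ is at most $\log 3$.

We now compute the Weyl function of $z_d$. For $s>0$ and $\zeta=e^{-2ds}$, put
\[
w_k=c_{k-1}\frac{1+\phi_k(\zeta)}{1-\phi_k(\zeta)}
=c_k\frac{1+\zeta\phi_{k+1}(\zeta)}{1-\zeta\phi_{k+1}(\zeta)}>0.
\]
Consider the solution of $v'=sf/z_d$, $f'=sz_dv$ with initial value $(w_0,-1)$.
Across the $k$-th layer, the quotient $(v+c_kf)/(v-c_kf)$ is multiplied by
$1/\zeta$. By induction, $-v/f=w_k>0$ at $\xi=kd$. This positivity means that $w_0$
lies between the quotients $B_{kd}/A_{kd}$ and $D_{kd}/C_{kd}$ of $z_d$, for every
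$k\ge1$. By \eqref{nest}, $w_0$ is the Weyl function of $z_d$.

Let $d\to0$. Then $\phi_0(e^{-2ds})\to\hat\nu(s)$. By Helly's theorem, a
subsequence of $z_d$ converges a.e.\ to a function $\tilde z$ of bounded variation.
The transfer matrices converge, and so do the Weyl functions, because \eqref{nest}
is uniform in $d$. Hence $\tilde z$ has the Weyl function
$c(1+\hat\nu)/(1-\hat\nu)$. By \eqref{wnu} and Theorem \ref{thLW}, $z=\tilde z$
a.e.\ in $(0,\varepsilon)$.
\end{proof}

The second lemma recovers two functions of opposite parity from one combination of
them. The functions are not assumed to be transforms of distributions.

\begin{lemma}\label{parity}
Let $E$ be an even and $F$ an odd entire function, both real on the real axis and
bounded by a multiple of $e^{\kappa|s|}$, with $\kappa>0$. Let $c>0$. Let $\nu$ and
$\sigma$ be measures with compact supports in $[0,\infty)$ and $[-\kappa,\infty)$,
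with $\|\nu\|\le c/2$. Assume that
\[
\Phi:=E+(c+\hat\nu)F-\hat\sigma=O(e^{-6\kappa s}).
\]
Then $E$ and $F$ are Laplace transforms of measures supported in
$[-\kappa,\kappa]$, with norms at most $2\|\sigma\|$ and $2\|\sigma\|/c$
respectively.
\end{lemma}

\begin{proof}
In the closed right half-plane, $|\Phi|\le Ne^{\kappa|s|}$. The
Phragm\'en--Lindel\"of principle, applied in each of its two quadrants, gives
\[
|\Phi(s)|\le Ne^{\kappa|\operatorname{Im}s|-6\kappa\re s},\qquad \re s\ge0.
\]
On the rays $\arg s=\pm\pi/3$ we therefore have
$|\Phi|(|E|+|F|)\le Ne^{-\kappa|s|}$. For $\theta>0$ consider
\[
I_\theta=\int_{i\mathbb R}\Phi(s)F(s)\,\frac{e^{\theta s^2}}{1-s^2}\,ds.
\]
Between the imaginary axis and these rays, $|e^{\theta s^2}|\le e^{-\theta|s|^2/2}$
and the integrand has no poles. We may thus move the contour to the rays. It
follows that $I_\theta$ is bounded independently of $\theta$.

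On the axis $s=i\lambda$, the function $E$ is real and $F$ is purely imaginary.
Hence
\[
-\re(\Phi F)\ge\frac c2|F|^2-\|\sigma\||F|\ge\frac c4|F|^2-\frac{\|\sigma\|^2}c.
\]
Letting $\theta\to0$, we obtain
$\int|F(i\lambda)|^2(1+\lambda^2)^{-1}d\lambda<\infty$. The same holds for $E$. To
see this, replace $\Phi F$ by $\Phi E/(c+\hat\nu)$, and note that $1/(c+\hat\nu)$ is
bounded and has real part at least $2/(9c)$ for $\re s\ge0$.

Apply the Paley--Wiener theorem to $F(s)/s$ and $(E(s)-E(0))/s$. It shows that $E$
and $F$ are transforms of distributions $\mathsf E$ (even) and $\mathsf F$ (odd)
supported in $[-\kappa,\kappa]$. By (F1),
\[
\mathsf E+c\,\mathsf F=\sigma-\nu*\mathsf F\qquad\text{on }(-6\kappa,6\kappa).
\]
Convolve with an even nonnegative approximate identity, and denote the regularized
distributions by $\mathsf E_n$ and $\mathsf F_n$. For large $n$ they are supported
in $(-2\kappa,2\kappa)$. On this interval, taking the even or the odd part does not
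increase the $L^1$ norm. Hence
\[
\max\big(\|\mathsf E_n\|_1,\,c\|\mathsf F_n\|_1\big)
\le\|\sigma\|+\frac c2\|\mathsf F_n\|_1.
\]
Thus $\|\mathsf F_n\|_1\le2\|\sigma\|/c$ and $\|\mathsf E_n\|_1\le2\|\sigma\|$. We
conclude by letting $n\to\infty$.
\end{proof}

\section{Necessity of bounded variation}\label{s6}

Together, the two lemmas show that the first column of the transfer matrix governs
the regularity of $z$ on both sides of a point.

\begin{prop}\label{interior}
Let $\delta>0$, and let $\Sigma$ be a dense subset of $(0,\ell]$. Assume that
$e^{-\xi s}A_\xi$ and $e^{-\xi s}C_\xi$ belong to $\cA_\delta$ for every
$\xi\in\Sigma$. Then each point of $\Sigma$ has a neighborhood in $[0,\ell]$ on
which $z$ has bounded variation.
\end{prop}

\begin{proof}
Fix $\xi\in\Sigma$. By \eqref{lower}, both functions in the statement have positive
limits, so they are invertible in $\cA_\delta$. Now $A_\xi/C_\xi$ is the quotient
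$D/C$ of the reversed string $(0,\xi)$. By Lemma \ref{schur}, $z$ has bounded
variation in a left neighborhood of $\xi$.

Suppose now that $\xi<\ell$. There are $c>0$, $\gamma\in(0,\delta]$ and a measure
$\nu$ on $(0,\gamma)$ such that
\[
C_\xi/A_\xi=c+\hat\nu+O(e^{-\gamma s}),\qquad\|\nu\|\le c/2.
\]
Choose $\eta=\xi+\varepsilon\in\Sigma$ with $\varepsilon>0$ and
$\kappa:=K\varepsilon\le\gamma/7$. From $M_\eta=M_{\xi\eta}M_\xi$ we get
\begin{equation}\label{row}
A_{\xi\eta}+\frac{C_\xi}{A_\xi}B_{\xi\eta}=\frac{A_\eta}{A_\xi}
\in e^{\varepsilon s}\cA_\delta.
\end{equation}
Since $|B_{\xi\eta}|\le e^{\kappa|s|}$, there is a measure $\sigma$ with compact
support in $[-\varepsilon,\infty)$ such that
\[
A_{\xi\eta}+(c+\hat\nu)B_{\xi\eta}-\hat\sigma=O(e^{(\kappa-\gamma)s})
=O(e^{-6\kappa s}).
\]
By Lemma \ref{parity}, $A_{\xi\eta}$ and $B_{\xi\eta}$ are transforms of compactly
supported measures. All terms in \eqref{row} are positive for $s>0$, so both
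functions are $O(e^{\varepsilon s})$. By (F1), they belong to
$e^{\varepsilon s}\cA$. Together with \eqref{lower}, this gives
$B_{\xi\eta}/A_{\xi\eta}\in\cA$. By Lemma \ref{schur}, $z$ has bounded variation in
a right neighborhood of $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{second}(a) and of the converse part of Theorem
\ref{main}]
Let $r\in\{1,\infty\}$ and assume $(S_r)$. The solutions of class $X_r$, paired with
their initial data, form a Banach space. By the open mapping theorem there is $N$
such that the controlled solution can be chosen with
\begin{equation}\label{omt}
\sup_{0\le\xi\le\ell}\|U(\xi,\cdot)\|_{L^r(0,T)}\le N\big(\|U_0\|_r+\|p'\|_r\big).
\end{equation}
Under the hypothesis of Theorem \ref{second}(a), the same holds with $U_0=0$. Steps
1 and 2 use only this case.

\medskip\noindent\emph{Step 1. The first column is of measure type.}
Let $T'=T-\ell$ and fix $\delta\in(0,T')$. We work in the commutative convolution
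ring of distributions on $(-\infty,T')$ that are supported in $[0,T')$. Put
$\Gamma^*_\xi=\Gamma_\xi(\cdot+\ell-\xi)$, and let $\tau$ be the first component of
$\Gamma^*_0$. By \eqref{Gamma} and \eqref{omt}, for each $g\in L^r(0,T')$ there is
$h$ such that
\[
\tau*h=g,\qquad \|\Gamma^*_\xi*h\|_{L^r(0,T')}\le N\|g\|_r\quad(0\le\xi\le\ell).
\]
Taking $g=\mathbf 1_{(0,T')}$ and differentiating, we see that $\tau$ is invertible
in the ring. Hence $\mu_\xi=\Gamma^*_\xi*\tau^{-1}$ satisfies
$\|\mu_\xi*g\|_r\le N\|g\|_r$ for every $g$.

It follows that both components of $\mu_\xi$ are measures of norm at most $N$. For
$r=1$, let $g$ tend to $\delta_0$. For $r=\infty$, take $g$ smooth and evaluate
$\mu_\xi*g$ at points close to $T'$.

Extend $\mu_\xi$ by zero. The tempered distribution $\Gamma^*_\xi-\tau*\mu_\xi$ is
supported in $[T',\infty)$, so
\[
\hat\Gamma^*_\xi=\hat\tau\hat\mu_\xi+O(e^{-\delta s}).
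\]
For $\xi=\ell$, the second component of the left side equals $1$. Since
$\hat\mu_\ell$ is bounded, this forces $1/\hat\tau=O(1)$. Dividing by
$\hat\tau=e^{\ell s}/C_\ell$, we obtain
\begin{equation}\label{column}
e^{-\xi s}(A_\xi,C_\xi)=\hat\mu_\xi+O(e^{-\delta s}),\qquad0\le\xi\le\ell.
\end{equation}

\medskip\noindent\emph{Step 2. Regularity away from the free end.}
Apply Proposition \ref{interior} with $\Sigma=(0,\ell]$. By compactness,
$z\in BV(\varepsilon,\ell)$ for every $\varepsilon>0$. This proves Theorem
\ref{second}(a). It remains to show that the variation cannot accumulate at
$\xi=0$. For this we use nonzero initial data. The control does not affect $v(0,t)$
for $t<\ell$. By \eqref{omt}, the uncontrolled solution with bounded data therefore
satisfies
\begin{equation}\label{hidden}
\|v(0,\cdot)\|_{L^r(-\infty,\ell)}\le N\|U_0\|_r.
\end{equation}

\medskip\noindent\emph{Step 3. The free end when $r=1$.}
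In \eqref{free}, take $zv_0=n\mathbf 1_{(0,1/n)}$ and $f_0=0$, and let
$n\to\infty$. By \eqref{hidden}, $\Lambda_0^1$ is a finite measure on
$(-\infty,\ell)$. Its transform $D_\ell/C_\ell$ thus belongs to $\cA$. Lemma
\ref{schur} completes the proof that (iv) implies (i).

\medskip\noindent\emph{Step 4. An approximate B\'ezout identity when $r=\infty$.}
Let $\xi_0=\min(\ell,\delta/(7K))$. For $0<\xi\le\xi_0$, add the two components of
\eqref{column}. Then apply Lemma \ref{parity} with $E=A_\xi$, $F=C_\xi$, $c=1$,
$\nu=0$ and $\kappa=K\xi$. We find that $\sA_\xi$ and $\sC_\xi$ are measures, with
\begin{equation}\label{unif}
\|\sA_\xi\|\le4N,\qquad\|\sC_\xi\|\le4N,\qquad0\le\xi\le\xi_0.
\end{equation}
(The case $\xi=0$ is trivial, as we may take $N\ge1$.) By \eqref{column}, (F1) and
parity, these measures are supported in $[-\xi,\xi]$.

For $U_0\in H^1\times H_0^1$ the uncontrolled solution is continuous. By
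\eqref{hidden} and the Riesz theorem, for each $t\in(0,\ell)$ there are finite
measures $\nu_t^1$ on $[0,\ell]$ and $\nu_t^2$ on $(0,\ell)$ such that
\begin{equation}\label{riesz}
v(0,t)=\int v_0\,d\nu^1_t+\int f_0\,d\nu^2_t.
\end{equation}
By finite speed of propagation, both are carried by $[0,t]$.

We claim that $\nu^1_t(\{0\})=0$ for a.e.\ $t$. Let $(v_n,f_n)$ be the uncontrolled
solution with data $((1-n\xi)_+,0)$. Then $v_n(0,t)\to\nu_t^1(\{0\})$ boundedly. On
the other hand, the energy of these solutions tends to zero. The function
$\int_0^tv_n(\xi,t')\,dt'$ has $\xi$-derivative $f_n/z$, so it tends to zero in
$H^1(0,\ell)$, and in particular at $\xi=0$. Thus
$\int_0^t\nu^1_{t'}(\{0\})\,dt'=0$ for all $t$, which proves the claim.

Fix $t_0\in(0,\ell)$ with $\nu^1_{t_0}(\{0\})=0$, and write $\nu^j=\nu^j_{t_0}$.
Choose $0<\varepsilon<\min(t_0,\xi_0)$ such that
\[
4N\,(|\nu^1|+|\nu^2|)([0,\varepsilon])\le\tfrac14.
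\]
The function $e^{st}(A_\xi(s),C_\xi(s))$ solves the homogeneous equations and
satisfies the boundary condition at $\xi=0$. Cut off its initial value near
$\xi=\ell$, and use \eqref{riesz} and finite speed of propagation. This gives
\[
e^{st_0}=\int A_\xi(s)\,d\nu^1(\xi)+\int C_\xi(s)\,d\nu^2(\xi),
\qquad s\in\mathbb C.
\]
By \eqref{unif}, the contribution of $[0,\varepsilon]$ is the transform of a
measure $\omega$ on $[-\varepsilon,\varepsilon]$ with $\|\omega\|\le\frac14$. For
$\xi>\varepsilon$, write $M_\xi=M_{\varepsilon\xi}M_\varepsilon$. By Step 2 and
Proposition \ref{side}, the entries of $M_{\varepsilon\xi}$ are transforms of
uniformly bounded measures on $[-\ell,\ell]$. All these families of measures are
weakly continuous in $\xi$, because their transforms are continuous, so they can be
integrated. We obtain compactly supported measures $P$ and $Q$ such that
\begin{equation}\label{bezout}
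P*\sA_\varepsilon+Q*\sC_\varepsilon=\delta_{-t_0}-\omega,\qquad
\|\omega\|\le\tfrac14.
\end{equation}

\medskip\noindent\emph{Step 5. The free end when $r=\infty$.}
We drop the index $\varepsilon$ from the entries of $M_\varepsilon$. Along a
solution of $U'=sHU$,
\[
\big(\re(v\bar f)\big)'=\re s\,(z|v|^2+|f|^2/z).
\]
The solutions starting from $(B,-A)$ and $(D,-C)$ end at $(0,-1)$ and $(1,0)$.
Hence $B/A$ and $D/C$ are holomorphic, with positive real part, for $\re s>0$. Such
functions grow at most polynomially on the line $\re s=1$, where $A$ and $C$ are
bounded. By the Paley--Wiener--Schwartz theorem, $B$ and $D$ are transforms of
compactly supported distributions $\sB$ and $\sD$.

By \eqref{lower} and (F2), the even measure $\sA$ has an inverse $\alpha_+$ that is
a locally finite measure on $[\varepsilon,\infty)$. Its reflection
$\alpha_-(t)=\alpha_+(-t)$ is also an inverse. Thus $\alpha=\alpha_+-\alpha_-$
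satisfies $\sA*\alpha=0$. Let $b=\sB*\alpha_+$. By \eqref{nest}, $\hat b=B/A=O(1)$,
so $b$ is supported in $[0,\infty)$. Since $\sB$ is odd, the distribution
\[
W:=\sB*\alpha=b(t)+b(-t)
\]
is even.

Convolve \eqref{bezout} with $W$, and use $\sB*\sC=\sA*\sD-\delta_0$ and
$\sA*\alpha=0$. All factors except $\alpha$ have compact support, so the products
are associative. We get
\[
W(\cdot+t_0)=\omega*W-Q*\alpha.
\]
The last term is a locally finite measure. Let $W_n$ be the regularizations of $W$
by an even approximate identity. Integrating absolute values over $(-t_0,t_0)$, we
find
\[
\|W_n\|_{L^1(0,2t_0)}\le\tfrac14\|W_n\|_{L^1(-2t_0,2t_0)}+N'
=\tfrac12\|W_n\|_{L^1(0,2t_0)}+N',
\]
with $N'$ independent of $n$. Hence $W$ is a finite measure on $(-2t_0,2t_0)$.

Since $b=W$ for $t>0$, we can write $b=W\mathbf 1_{(0,t_0)}+b_0+b_1$, where $b_0$
is supported at the origin and $b_1$ in $[t_0,\infty)$. The polynomial $\hat b_0$
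is bounded as $s\to+\infty$, so it is constant. By (F1), $B/A=\hat b\in\cA$. Lemma
\ref{schur} shows that $z$ has bounded variation near $0$. Thus (iii) implies (i).
Since (ii) contains (iii) and (iv), Theorem \ref{main} is proved.
\end{proof}

\section{Bounded controls: partial regularity and an open problem}\label{s7}

We now drop all requirements on the solution inside the string. The measures needed
in Proposition \ref{interior} will come from the initial data, but only at almost
every point.

\begin{proof}[Proof of Theorem \ref{second}(b)]
Start with $U_0=0$. As in Step 1 above, $\tau$ is invertible on
$(-\infty,T-\ell)$. By the closed graph theorem, convolution with $\tau^{-1}$ is
bounded on $L^\infty(0,T-\ell)$, so $\tau^{-1}$ is a measure. Since $T$ is
arbitrary, the argument of Step 1 gives $e^{-\ell s}C_\ell\in\cA_\delta$ for every
$\delta$.

Apply Lemma \ref{parity} with $E=0$, $F=C_\ell$, $c=1$, $\nu=0$ and
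$\kappa=K\ell$. Together with (F1) and \eqref{lower}, it shows that $\sC_\ell$ is
an odd measure on $[-\ell,\ell]$ with atoms at both ends. By (F2) and reflection,
it has two inverses that are locally finite measures. One has support bounded
below, and the other has support bounded above.

Now let $U_0$ be bounded. Let $g$ be the trace $v(0,\cdot)$ of the uncontrolled
solution, defined for all $t\in\mathbb R$ by the group. The hypothesis with $p=0$
gives $g=-\sC_\ell^{-1}*h$ on $(\ell,T)$ for a bounded $h$, where the inverse is
the one with support bounded below. So $g$ is locally bounded on $(\ell,\infty)$.

The eigenvalues of the generator are zeros of $C_\ell$. Expanding in
eigenfunctions, we get $\sC_\ell*g=0$ on $\mathbb R$. Using a cutoff, write
$g=g_-+g_+$, where $g_+$ is locally bounded and $g_-$ has support bounded above.
Then $\sC_\ell*g_-=-\sC_\ell*g_+$ is locally bounded and has support bounded above.
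Applying the second inverse, we see that $g_-$ is locally bounded too. The closed
graph theorem now yields
\[
\|g\|_{L^\infty(0,2\ell)}\le N\|U_0\|_\infty.
\]

Let $\varphi_n$ be an approximate identity supported in $(-1/n,1/n)$. We convolve
\eqref{free} with $\varphi_n$ and take the supremum over $\|U_0\|_\infty\le1$. This
gives
\[
\int_0^\ell|(\Lambda_\xi*\varphi_n)(t)|\,d\xi\le N',\qquad1/n<t<2\ell-1/n.
\]
Integrate in $t$ and apply Fatou's lemma. For a.e.\ $\xi$, the kernel $\Lambda_\xi$
is a finite measure on $(0,2\ell)$. It is supported in $[\xi,\infty)$, so both
components of $e^{\xi s}\hat\Lambda_\xi$ belong to $\cA_{\ell/2}$. Multiplying by
$e^{-\ell s}C_\ell$, we obtain
\[
e^{-(\ell-\xi)s}D_{\xi\ell}\in\cA_{\ell/2},\qquad
e^{-(\ell-\xi)s}C_{\xi\ell}\in\cA_{\ell/2}\qquad\text{for a.e. }\xi.
\]
This is the hypothesis of Proposition \ref{interior} for the reversed string, with
a set $\Sigma$ of full measure. Hence $z$ has bounded variation in a neighborhood
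of almost every point.
\end{proof}

By Theorem \ref{main}, the condition $Z\in BV(0,L)$ implies the hypothesis of
Theorem \ref{second}(b). We have not proved the reverse implication: our argument
allows the variation to be infinite near a closed set of measure zero. Theorem
\ref{main} shows that this set is empty when the controlled solutions are
Lipschitz. Whether boundedness of the controls alone makes it empty is left open.

\end{document}
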